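\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SPH}{\mathbb{S}_{n-1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Elementary Convergence Analysis of a Curvilinear Search
for Eigenvalues of Hankel Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Qi and Wang compute eigenvalues of an even order Hankel tensor, relative to a
positive definite tensor, by a curvilinear search on the unit sphere. Their convergence
theorem rests on the Kurdyka-{\L}ojasiewicz property, which is imported from real
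analytic geometry. We prove the theorem, together with the case of this property that it
needs, by calculus and elementary algebra. The key fact is that the reciprocal of a
nonzero polynomial $p$ is a polynomial in $\x$ and $\nabla p/p$, and it follows from one
trace computation. Two telescoping sums then show that the iterates have finite length,
and that their limit is an eigenvector if the trial step sizes are not summable. If the
trial step sizes are bounded away from zero, as the original analysis tacitly assumes,
the same sums give the original linear and sublinear rates.

\vspace{3mm}
\noindent{\bf Key words:} curvilinear search, eigenvalue, Hankel tensor,
Kurdyka-{\L}ojasiewicz property, logarithmic derivative, trace.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 15A18, 15A69, 26D10, 65F15, 65K05.
\end{abstract}

\section{Introduction}

Hankel tensors arise in signal processing and exponential data fitting, where their
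dimension can be very large. They can be multiplied by vectors through the fast Fourier
transform \cite{DQW}. Gradient methods are therefore well suited to computing their
eigenvalues in the sense of Qi \cite{Qi05} and Lim \cite{Lim}. A tensor may have
infinitely many unit eigenvectors, however. Why should the iterates settle at one of them?

Kolda and Mayo \cite{KM11} proved that the iterates of their shifted power method
converge when the real unit eigenvectors are finite in number. Chen, Qi and Wang
\cite{CQW} designed a curvilinear search algorithm, ACSA, and analyzed it without this
assumption. Their main result \cite[Theorems 6 and 7]{CQW} is that the sequence of
iterates has finite length and converges to an eigenvector, at a rate determined by the
exponent in the Kurdyka-{\L}ojasiewicz (KL) property.

Their proof follows a standard scheme. Absil et al.\ \cite{AMA} carried
{\L}ojasiewicz's length estimate from gradient flows to line search methods, and Attouch
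and Bolte \cite{AB09} derived rates from a recurrence for the remaining length. Schneider
and Uschmajew \cite{SU} gave a concise version for constrained line searches. Bolte et
al.\ \cite{BST} used a covering argument to make the KL property uniform, which avoids an
induction confining the iterates to a small ball. Frankel et al.\ \cite{FGP} expressed
rates through sums of step sizes.

The deep step of this scheme is {\L}ojasiewicz's gradient inequality \cite{L63}, which
all of these analyses cite or assume. It has been proved by the theory of semianalytic
and subanalytic sets \cite{BM88}, by curve selection and Puiseux expansions \cite{Val},
and by resolution of singularities \cite{Fee}. Closest to our approach, Lejeune-Jalabert
and Teissier \cite[Compl\'ement 1]{LT} deduced it from their theory of integral
dependence on ideals. Denkowski \cite{Den} gave a direct proof of that type for isolated
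complex critical points, using branched coverings and Puiseux parametrizations.

In this paper, we prove the result of \cite{CQW} without any of these tools. The
objective is a quotient of polynomials, and we obtain its gradient inequality from an
identity
\[
    1/p=Q(\x,\nabla p/p),
\]
where $p$ is a nonzero polynomial and $Q$ is a suitable polynomial. If there were no such
$Q$, an identity matrix would have trace zero. The resulting inequality holds near a whole
level set, so neither a confinement induction nor a covering is needed. Dividing the
sufficient decrease condition by the gradient norm then gives convergence, and dividing
it by the squared norm gives the rates. No cited theorem is used in the proofs.

The idea of reading the gradient inequality from an algebraic relation comes from
\cite{LT}, and the telescoping estimates belong to the scheme described above. Our use of
the trace is inspired by arguments of Tate \cite{Tate} and Gabber \cite{Gab}. Zhang
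\cite[Lemma 3.2]{Zha} recently applied a trace over the dual numbers to finite
dimensional algebras, in a problem on colon ideals. The second half of our proof of
Lemma \ref{lm-id} is a computation of the same kind, and we claim no priority for it. Our
contribution is the short route from this computation to the gradient inequality, with no
restriction on the critical set, and from there to the convergence theorem.

One hypothesis needs to be made explicit. Finite length holds for all trial step sizes
allowed by ACSA. For the other assertions, \cite{CQW} tacitly takes the trial step sizes
to be bounded away from zero. We assume only that their sum diverges, and we recover the
rates of \cite{CQW} under its assumption. Without some such condition, the limit need not
be an eigenvector; see the end of Section 4.

Section 2 fixes the notation for tensors, and Section 3 recalls the algorithm. The whole
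proof is in Section 4. Section 5 contains closing remarks.

\section{Hankel tensors and their eigenvalues}

Let $\HH=(h_{i_1,\ldots,i_m})$ be a real symmetric tensor of order $m$ and dimension $n$.
For $\x\in\R^n$, we write
\[
    \HH\x^m=\sum_{i_1,\ldots,i_m=1}^n h_{i_1,\ldots,i_m}x_{i_1}\cdots x_{i_m},
    \qquad \HH\x^{m-1}=\frac1m\nabla(\HH\x^m).
\]
It is a Hankel tensor if each entry depends only on the sum of its indices. This structure
affects only the cost of an iteration, so we allow any symmetric $\HH$.

Throughout, $m$ is even, and $\B$ is a symmetric tensor of the same size which is positive
definite, i.e., $\B\x^m>0$ for $\x\neq0$.

\begin{Definition}
  A pair $(\lambda,\x)\in\R\times\R^n$ with $\x\neq0$ and
  $\HH\x^{m-1}=\lambda\B\x^{m-1}$ is a generalized eigenpair of $\HH$.
\end{Definition}

The choices $\B\x^m=\|\x\|^m$ and $\B\x^m=\sum_ix_i^m$ give Z-eigenpairs and
H-eigenpairs, respectively. Here $\|\cdot\|$ is the Euclidean norm.

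\section{The curvilinear search algorithm}

ACSA is a descent method on the unit sphere $\SPH$. Its objective and the gradient of this
objective are
\[
    f(\x)=\frac{\HH\x^m}{\B\x^m},\qquad
    \g(\x)=\frac{m}{\B\x^m}\left(\HH\x^{m-1}-f(\x)\B\x^{m-1}\right).
\]
Both are smooth away from the origin. The second formula shows that $\x^{\top}\g(\x)=0$,
and that $\g(\x)=0$ exactly when $(f(\x),\x)$ is a generalized eigenpair. We abbreviate
$\lambda_k=f(\x_k)$ and $\g_k=\g(\x_k)$.

\medskip
\noindent{\bf Algorithm ACSA \cite{CQW}.}
Fix $\x_1\in\SPH$, $\eta\in(0,\frac12]$, $\beta\in(0,1)$ and
$\bar\alpha_1=1\leq\alpha_{\max}$. For $k=1,2,\ldots$, do the following.
\begin{enumerate}
  \item Form the curve
    \begin{equation}\label{eq-curve}
      \x_{k+1}(\alpha)=\frac{(1-\alpha^2\|\g_k\|^2)\x_k-2\alpha\g_k}{1+\alpha^2\|\g_k\|^2}.
    \end{equation}
  \item Let $\alpha_k$ be the first number $\alpha$ in the list
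    $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\ldots$ for which
    \begin{equation}\label{eq-dec}
      \eta\alpha\|\g_k\|^2\leq f(\x_k)-f(\x_{k+1}(\alpha)).
    \end{equation}
  \item Set $\x_{k+1}=\x_{k+1}(\alpha_k)$ and pick a trial step size
    $\bar\alpha_{k+1}\in(0,\alpha_{\max}]$.
\end{enumerate}

The curve (\ref{eq-curve}) lies on $\SPH$ because $\g_k$ is orthogonal to $\x_k$. The
ascent version of the algorithm is obtained by replacing $\HH$ with $-\HH$.

\section{Convergence analysis}

If some $\g_k$ vanishes, the iterates stay at the eigenvector $\x_k$, and Theorems
\ref{th-conv} and \ref{th-rate} below are trivial. We therefore assume that $\g_k\neq0$
for all $k$.

\subsection{Basic estimates}

We begin with the usual estimate for backtracking.

\begin{Lemma}\label{lm-step}
  The search in Step 2 terminates, and there is a constant $\kappa>0$ such that for all $k$,
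  \[
    \alpha_k\geq\kappa\bar\alpha_k\qquad\text{and}\qquad
    \|\x_{k+1}-\x_k\|\leq2\alpha_k\|\g_k\|.
  \]
\end{Lemma}
\begin{Proof}
  For an orthonormal pair $(\x,\uu)$, put $\y(s)=((1-s^2)\x-2s\uu)/(1+s^2)$. The curve
  (\ref{eq-curve}) is the case $\x=\x_k$, $\uu=\g_k/\|\g_k\|$, $s=\alpha\|\g_k\|$. Since
  $\|\y(s)-\x\|^2=4s^2/(1+s^2)$, the bound on $\|\x_{k+1}-\x_k\|$ holds.

  By compactness, there is $M>0$ such that $(f\circ\y)''(s)\leq2M$ for all orthonormal
  pairs and all $0\leq s\leq\alpha_{\max}\max_{\SPH}\|\g\|$. As $\y'(0)=-2\uu$, Taylor's
  formula gives
  \[
    f(\x_k)-f(\x_{k+1}(\alpha))\geq(2-M\alpha)\,\alpha\|\g_k\|^2
    \qquad(0<\alpha\leq\alpha_{\max}).
  \]
  So every tested $\alpha\leq1/M$ is accepted. Hence $\alpha_k=\bar\alpha_k$ or
  $\alpha_k>\beta/M$, and we may take $\kappa=\min\{1,\beta/(M\alpha_{\max})\}$.
\end{Proof}

By (\ref{eq-dec}), the bounded sequence $\{\lambda_k\}$ decreases strictly to a limit
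$\lambda_*$. With $r_k=\lambda_k-\lambda_*>0$, we have
\begin{equation}\label{eq-gap}
    \eta\alpha_k\|\g_k\|^2\leq r_k-r_{k+1}.
\end{equation}

\subsection{An elementary proof of the Kurdyka-{\L}ojasiewicz property}

The next lemma takes the place of real analytic geometry. For example, when $p=\|\x\|^2$,
it is the identity $1/p=\frac14\|\nabla p/p\|^2$.

\begin{Lemma}\label{lm-id}
  For every nonzero real polynomial $p$ in $n$ variables, there is a real polynomial $Q$
  in $2n$ variables such that $1/p=Q(\x,\nabla p/p)$.
\end{Lemma}
\begin{Proof}
  We work in the field of rational functions of $\x$. Let $G$ consist of the functions
  $x_i$ and $\partial_ip/p$ for $1\leq i\leq n$, and let $A_0=\R[G]$ be the ring of real
  polynomial expressions in them. The claim is that $1\in pA_0$. Suppose that it is false.

  \smallskip
  {\it Reduction to finite dimension.} Choose a maximal subset $Y\subseteq G$ such that no
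  nonzero real polynomial, evaluated at $Y$, lies in $pA_0$. This is possible because the
  empty set has this property. Let $K=\R(Y)$ be the field generated by $Y$, and let
  $A=K[G]$. Each element of $A$ has the form $a/w$ with $a\in A_0$ and $0\neq w\in\R[Y]$.
  Thus $1\notin pA$, since $1=pa/w$ would give $w\in pA_0$. By maximality, each element of
  $G\setminus Y$ is, modulo $pA$, a root of a nonzero polynomial over $K$. So finitely many
  monomials span $A/pA$ over $K$, and this vector space has a finite dimension $d\geq1$.

  \smallskip
  {\it The trace.} Let $e_1,\ldots,e_d\in A$ represent a basis of $A/pA$. Modulo $p^2A$,
  every element of $A$ equals $\sum_j(u_j+pv_j)e_j$ with unique $u_j,v_j\in K$: expand it
  modulo $pA$, divide the remainder by $p$, and expand again. Write
  $\ee=(e_1,\ldots,e_d)^{\top}$. Then each $a\in A$ determines unique matrices
  $S(a),T(a)\in K^{d\times d}$ with
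  \[
    a\ee\equiv\bigl(S(a)+pT(a)\bigr)\ee\pmod{p^2A}.
  \]
  By uniqueness, $S$ and $T$ are linear, $S(1)=I$, $T(1)=0$, and
  \[
    S(ab)=S(a)S(b),\qquad T(ab)=T(a)S(b)+S(a)T(b).
  \]
  For a monomial $q=x_{i_1}\cdots x_{i_\ell}$, these rules give
  \[
    T(q)=\sum_{j=1}^{\ell}S(x_{i_1}\cdots x_{i_{j-1}})\,T(x_{i_j})\,
         S(x_{i_{j+1}}\cdots x_{i_\ell}).
  \]
  Under the trace, we may move the last factor to the front. Hence
  \[
    \tr T(q)=\sum_{i=1}^n\tr\bigl(S(\partial_iq)\,T(x_i)\bigr).
  \]
  By linearity, this also holds for $q=p$. But $T(p)=I$, while $S(\partial_ip)=0$ because
  $\partial_ip=p\cdot(\partial_ip/p)\in pA$. Therefore $d=0$ in the field
  $K\supseteq\R$, a contradiction.
\end{Proof}

\begin{Lemma}[Uniform KL property]\label{lm-kl}
  For every $\lambda\in\R$, there are $\theta\in[\frac12,1)$ and $C,\delta>0$ such that
  \[
    |f(\x)-\lambda|^{\theta}\leq C\|\g(\x)\|
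    \qquad\text{for all }\x\in\SPH\text{ with }0<|f(\x)-\lambda|\leq\delta.
  \]
\end{Lemma}
\begin{Proof}
  Let $b=\B\x^m$ and $p=\HH\x^m-\lambda b=(f-\lambda)b$. If $p$ is the zero polynomial,
  there is nothing to prove. Otherwise, take $Q$ from Lemma \ref{lm-id} and let
  $N=\max\{2,\deg Q\}$. At a point of $\SPH$ where $r=|f-\lambda|>0$, we have
  $\nabla p/p=\nabla b/b+\g/(f-\lambda)$. Since $\x$, $b$ and $\nabla b/b$ are bounded on
  $\SPH$, there is a constant $c>0$ with
  \[
    \frac1r=b\,|Q(\x,\nabla p/p)|\leq c^N\left(1+\frac{\|\g\|}{r}\right)^N,
    \qquad\text{i.e.,}\qquad r^{1-1/N}\leq cr+c\|\g\|.
  \]
  If $r\leq\delta=(2c)^{-N}$, then $cr\leq\frac12r^{1-1/N}$. The assertion follows with
  $\theta=1-1/N$ and $C=2c$.
\end{Proof}

\subsection{Convergence of the iterates and its rate}

Both theorems come from the following pair of sums.

\begin{Lemma}\label{lm-sum}
  Suppose that $\theta\in(0,1)$, and that $r_k\leq1$ and $r_k^{\theta}\leq C\|\g_k\|$ for
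  all $k\geq k_0$. Then, for all $k\geq k_0$,
  \begin{align}
    \sum_{i=k}^{\infty}\|\x_{i+1}-\x_i\|\leq2\sum_{i=k}^{\infty}\alpha_i\|\g_i\|
      &\leq\frac{2C}{\eta(1-\theta)}\,r_k^{1-\theta},\label{eq-len}\\
    \kappa\sum_{i=k_0}^{k-1}\bar\alpha_i\leq\sum_{i=k_0}^{k-1}\alpha_i
      &\leq\frac{C^2}{\eta}\int_{r_k}^1s^{-2\theta}\,\mathrm{d}s.\label{eq-time}
  \end{align}
\end{Lemma}
\begin{Proof}
  The inequalities on the left follow from Lemma \ref{lm-step}. For $i\geq k_0$ and
  $0<s\leq r_i$, we have $1/\|\g_i\|\leq Cs^{-\theta}$. So dividing (\ref{eq-gap}), at
  index $i$, by $\|\g_i\|$ and by $\|\g_i\|^2$ gives
  \[
    \eta\alpha_i\|\g_i\|\leq C\int_{r_{i+1}}^{r_i}s^{-\theta}\,\mathrm{d}s,
    \qquad
    \eta\alpha_i\leq C^2\int_{r_{i+1}}^{r_i}s^{-2\theta}\,\mathrm{d}s.
  \]
  Sum the first over $i\geq k$ and the second over $k_0\leq i<k$.
\end{Proof}

\begin{Theorem}\label{th-conv}
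  Every sequence $\{\x_k\}$ generated by ACSA satisfies
  \[
    \sum_{k=1}^{\infty}\|\x_{k+1}-\x_k\|<+\infty,
  \]
  and so converges to a point $\x_*\in\SPH$ with $f(\x_*)=\lambda_*$. If
  $\sum_k\bar\alpha_k=+\infty$, then $\g(\x_*)=0$, and $(\lambda_*,\x_*)$ is a generalized
  eigenpair.
\end{Theorem}
\begin{Proof}
  Since $r_k\to0$, Lemma \ref{lm-kl} with $\lambda=\lambda_*$ supplies the hypothesis of
  Lemma \ref{lm-sum}. By (\ref{eq-len}), the length is finite and
  $\sum_k\alpha_k\|\g_k\|<+\infty$. If $\sum_k\bar\alpha_k$ diverges, then so does
  $\sum_k\alpha_k$ by Lemma \ref{lm-step}. The limit $\|\g(\x_*)\|$ of $\|\g_k\|$ must
  then be zero.
\end{Proof}

We call $\theta\in[0,1)$ a KL exponent at $\x_*$ if, for some $C>0$,
\[
    |f(\x)-f(\x_*)|^{\theta}\leq C\|\g(\x)\|
\]
at all $\x\in\SPH$ near $\x_*$ with $f(\x)\neq f(\x_*)$. Lemma \ref{lm-kl} shows that one
exists. The next theorem applies to every KL exponent, and in particular to every exponent
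admitted in \cite{CQW}.

\begin{Theorem}\label{th-rate}
  Let $\theta$ be a KL exponent at the limit $\x_*$ of a sequence generated by ACSA.
  Suppose that $t_k=\bar\alpha_1+\cdots+\bar\alpha_k\to+\infty$.
  \begin{itemize}
    \item If $\theta\leq\frac12$, there are $\gamma>0$ and $\varrho\in(0,1)$ such that,
      for all $k$,
      \[
        \|\x_k-\x_*\|\leq\gamma\varrho^{\,t_k}.
      \]
    \item If $\theta>\frac12$, there is $\gamma>0$ such that, for all $k$,
      \[
        \|\x_k-\x_*\|\leq\gamma\,t_k^{-\frac{1-\theta}{2\theta-1}}.
      \]
  \end{itemize}
  If $\inf_k\bar\alpha_k>0$, both assertions hold with $k$ in place of $t_k$.
\end{Theorem}
\begin{Proof}
  If $\theta<\frac12$, then $\frac12$ is also a KL exponent, so we may assume
  $\theta\geq\frac12$. Since $\x_k\to\x_*$, Lemma \ref{lm-sum} applies with this $\theta$.
  The first sum in (\ref{eq-time}) differs from $t_k$ by a bounded amount. Hence there is
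  $c>0$ with $\int_{r_k}^1s^{-2\theta}\,\mathrm{d}s\geq ct_k$ for all large $k$. Evaluating
  the integral, we get
  \[
    r_k\leq e^{-ct_k}\quad\text{if }\theta=\tfrac12,\qquad
    r_k\leq\bigl((2\theta-1)ct_k\bigr)^{-\frac{1}{2\theta-1}}\quad\text{if }\theta>\tfrac12.
  \]
  By (\ref{eq-len}), $\|\x_k-\x_*\|$ is at most a constant times $r_k^{1-\theta}$. This
  proves both estimates for large $k$, and enlarging $\gamma$ covers the remaining indices.
  The last assertion follows from $t_k\geq k\inf_i\bar\alpha_i$.
\end{Proof}

We finish with the condition on the trial step sizes. In \cite[Lemma 4]{CQW}, the step
sizes $\alpha_k$ are asserted to have a positive lower bound. As
$\alpha_k\leq\bar\alpha_k$, this presupposes $\inf_k\bar\alpha_k>0$. Under that assumption,
Theorems \ref{th-conv} and \ref{th-rate} give all of \cite[Theorems 6 and 7]{CQW}. The
assumption holds for the rule proposed there, which after truncation at $\alpha_{\max}$
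reads
\[
    \bar\alpha_{k+1}=\min\left\{\alpha_{\max},\,
      \frac{\|\x_{k+1}-\x_k\|}{\|\g_{k+1}-\g_k\|}\right\},
\]
with the value $\alpha_{\max}$ if the denominator vanishes. Indeed, $\g$ is Lipschitz
continuous on $\SPH$.

The condition cannot simply be omitted. In any run with $\g_2\neq0$, choose
$\bar\alpha_k=2^{-k}\varepsilon$ for $k\geq2$. Lemma \ref{lm-step} gives
$\|\x_*-\x_2\|\leq\varepsilon\max_{\SPH}\|\g\|$, so $\g(\x_*)\neq0$ when $\varepsilon$ is
small.

\section{Conclusion}

We have derived the convergence theorem for ACSA from Taylor's formula, one trace
computation and two telescoping sums. The iterates always have finite length, and
nonsummable trial step sizes suffice for convergence to an eigenvector, with rates in terms
of their partial sums. The proof covers every real symmetric tensor of even order and every
positive definite $\B$. It depends on the objective being a quotient of polynomials, and it
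does not give {\L}ojasiewicz's inequality for general analytic functions. Like \cite{CQW},
it does not determine the value of the KL exponent.

\end{document}
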